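\documentclass[a4paper, 12pt]{article}
\usepackage{amssymb,amsmath}
\begin{document}

\title{Parity Tests for Read-Once Functions Need\\ $\Omega(1.5^n\log n)$ Queries with XOR\\ or without Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study identification of read-once functions by queries that return the parity of the number of ones on a subcube. It is known that $2\cdot1.5^n$ such queries can detect every conjunction of literals. We prove that deterministic identification requires $\Omega(1.5^n\log n)$ queries in two cases: for adaptive tests in the basis $\{\land,\vee,\oplus,\neg\}$, and for nonadaptive tests in the basis $\{\land,\vee,\neg\}$. In both cases $O(n\cdot1.5^n)$ queries suffice. For randomized adaptive tests in the first basis with error probability $n^{-2}\le\varepsilon\le1/3$, we obtain the exact order $1.5^n\log(1/\varepsilon)$. The order for deterministic adaptive tests in the second basis remains open.
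\end{abstract}

\newpage

A diagnostic test identifies an unknown member of a given set of functions by asking queries. It is {\it conditional} (adaptive) if a query may depend on earlier answers, and {\it unconditional} if all queries are fixed in advance. Its {\it length} is the number of queries in the worst case.

We consider functions of $x_1,\dots,x_n$ that are {\it read-once} in one of the bases
$$
B_0=\{\land,\vee,\neg\},\qquad B_2=\{\land,\vee,\oplus,\neg\},
$$
that is, have a formula in this basis without repeated variables. Constants count as read-once. In the problem $Diag$ the unknown function is any read-once function. In the problem $Ess$ all its $n$ variables are promised to be essential.

A.~A.~Voronenko \cite{V09} introduced the {\it parity query}, which returns the sum modulo $2$ of the values of the function on a subcube. Write $L_\oplus[P,B](n)$ for the least length of a conditional test with such queries for a problem $P$ in a basis $B$. The bounds given in \cite{V09} are
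$$
L_\oplus[Ess,B_0](n)=O(n^2),\qquad 1.5^n\le L_\oplus[Diag,B_0](n)=O(n\cdot1.5^n),
$$
and the gap in the second one is posed there as an open problem. Parity queries, including exponential lower bounds in wider bases, were studied further in \cite{VC}.

Both bounds on $Diag$ in \cite{V09} come from a covering problem. Say that a query {\it detects} a function if the answer is $1$, and let $T(n)$ be the least number of queries that together detect all conjunctions of literals. Every test for $Diag$ in $B_0$ or $B_2$ has length at least $T(n)$, since it must separate these conjunctions from zero. The number $T(n)$ is also the least number of binary subcubes covering a ternary cube, and its order was found recently. For $n\ge10$,
$$
\tfrac74\cdot1.5^n\le T(n)\le2\cdot1.5^n.
$$
The upper bound is due to Kuang and Wang \cite{KW} and to Barnes and Jaffe \cite{BJ}. The lower bound follows from \cite{KOL,OR}, as explained in \cite{BJ}. Thus the factor $n$ is unnecessary for conjunctions, and counting covers cannot give a lower bound of order greater than $1.5^n$. To our knowledge, no such lower bound was known for the problems considered here.

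We show that $1.5^n$ is not the right order for conditional tests in $B_2$, nor for unconditional tests in $B_0$. Denote the unconditional analogue of $L_\oplus$ by $U_\oplus$. Denote by $L^\varepsilon_\oplus$ the least worst-case length of a randomized conditional test that identifies each function with probability at least $1-\varepsilon$. The symbol $\log$ means the binary logarithm.

A subcube is written as a word $a\in\Sigma^n$, where $\Sigma=\{0,1,*\}$ and $*$ marks a free variable. The answer to the query $a$ for a function $f$ is denoted by $f[a]$. A set of queries {\it misses} $f$ if none of them detects $f$. Put $e_0(x)=x$, $e_1(x)=\overline x$ and $e_*(x)=1$. For $u\in\Sigma^n$ and distinct indices $i,j,k,l$ define
$$
K_u=\bigwedge_{t=1}^n e_{u_t}(x_t),\qquad
G_{u}^{ijkl}=(x_i\oplus x_j)(x_k\oplus x_l)\bigwedge_{t\notin\{i,j,k,l\}}e_{u_t}(x_t).
$$
The functions $G_u^{ijkl}$ are nonzero and read-once in $B_2$. By a {\it random function $G$} we mean $G_u^{ijkl}$ with $u$ and the ordered tuple $(i,j,k,l)$ chosen uniformly and independently.

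{\bf Claim 1.} {\it We have $K_u[a]=1$ iff $a_t\ne u_t$ for all $t$. We have $G_u^{ijkl}[a]=1$ iff $a_i\ne a_j$, $a_k\ne a_l$, and $a_t\ne u_t$ for all $t\notin\{i,j,k,l\}$.}

{\bf Proof.} For a conjunction of functions of disjoint sets of variables, the numbers of ones multiply. For $s,s'\in\Sigma$, a direct check shows that each of $e_s[s']$ and $(x\oplus y)[ss']$ equals $1$ exactly when $s\ne s'$.\hfill$\Box$

{\bf Example 1.} For $n=2$, the queries $00$, $1{*}$, ${*}1$ detect all nine conjunctions $K_u$ but miss $x_1\vee x_2$. So a cover of the conjunctions need not detect every nonzero read-once function. The upper bound argument in \cite{V09} uses only the covering property. Theorem 3 below confirms that bound by a different argument and extends it.

{\bf Example 2.} Since
$$
(x_ix_k\vee x_jx_l)\oplus(x_ix_l\vee x_jx_k)=(x_i\oplus x_j)(x_k\oplus x_l),
$$
every $G_u^{ijkl}$ is the sum modulo $2$ of two functions that are read-once in $B_0$.

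{\bf Example 3.} Let $\tau$ exchange the symbols $0$ and $*$ in every position of a word. For $u\in\Sigma^n$ put
$$
K^0=\bigwedge_{u_t=0}x_t,\qquad K^1=\bigwedge_{u_t=1}\overline x_t,\qquad K^*=\bigwedge_{u_t=*}x_t.
$$
Then $K_u\oplus K_{\tau u}=K^1(K^0\oplus K^*)$. Suppose that $u$ contains both $0$ and $*$. This function is then read-once in $B_2$ and has all its variables essential. It determines $u$ up to $\tau$, because $K^0$ and $K^*$ are the inclusion-minimal monomials of its polynomial modulo $2$.

Our results are the following four theorems.

{\bf Theorem 1.}
\begin{gather*}
L_\oplus[Diag,B_2](n)\ge\left(\tfrac16-o(1)\right)1.5^n\log n,\\
L_\oplus[Ess,B_2](n)\ge\left(\tfrac1{12}-o(1)\right)1.5^n\log n.
\end{gather*}

{\bf Theorem 2.}
\begin{gather*}
U_\oplus[Diag,B_0](n)\ge\left(\tfrac16-o(1)\right)1.5^n\log n,\\
U_\oplus[Ess,B_0](n)\ge\tfrac12\cdot1.5^n-1.
\end{gather*}

{\bf Theorem 3.} {\it For all sufficiently large $n$, every set of at most $2^{n^{4/3}}$ Boolean functions of $n$ variables has an unconditional diagnostic test with at most $\lceil4n\cdot1.5^n\rceil$ parity queries. In particular, for every fixed finite basis $B$,
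$$
U_\oplus[Diag,B](n)=O(n\cdot1.5^n).
$$}

{\bf Theorem 4.} {\it Uniformly for $n^{-2}\le\varepsilon\le1/3$,
$$
L^\varepsilon_\oplus[Diag,B_2](n)=\Theta\bigl(1.5^n\log(1/\varepsilon)\bigr).
$$}

The logarithmic factors in the lower bounds come from the next lemma. Its proof combines two classical devices: a table with few rows has equal columns, and a dense bipartite graph has many four-cycles \cite{KST}. We find equal columns near one word of $\Sigma^n$ and use them as edges of a graph attached to another word.

{\bf Lemma 1.} {\it Let $n\ge4$, $A\subseteq\Sigma^n$, $|A|\le\lambda\cdot1.5^n$ and $0<\theta<1/2$. Put
$$
\delta=\frac{(1-2\theta)^2}{9}\left(\frac{\theta^2}{2}\right)^{\lambda}-\frac1n.
$$
If $\delta\ge2/\sqrt n$, then $A$ misses a random function $G$ with probability at least $\delta^4/8$.}

{\bf Proof.} Identify $\Sigma$ with $\mathbb Z_3$ and fix a linear order on $A$. For words $a,u$ let $Z(a,u)=\{t: a_t=u_t\}$, and put
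$$
N(u)=\{a\in A: Z(a,u)=\varnothing\},\qquad N_i(u)=\{a\in A: Z(a,u)=\{i\}\}.
$$
For a uniformly random word $v$,
\begin{equation}\label{mean}
\mathbf E|N(v)|=|A|\left(\tfrac23\right)^n\le\lambda,\qquad
\mathbf E|N_i(v)|=\tfrac13|A|\left(\tfrac23\right)^{n-1}\le\tfrac\lambda2.
\end{equation}

{\it Step 1: equal columns.} Call indices $i,k$ {\it twins at $v$} if $v_i=v_k$ and $a_i=a_k$ for all $a\in N(v)$. Write $m=|N(v)|$ and $m_i=|N_i(v)|$. Being twins is an equivalence relation. It has at most $3\cdot2^m$ classes, since each $a_i$ has two possible values once $v_i$ is known. Sum over ordered pairs of twins, allowing $i=k$. The Cauchy--Schwarz inequality over the classes, followed by the inequality of arithmetic and geometric means, gives
$$
\sum_{i,k\text{ twins}}\theta^{m+m_i+m_k}
\ge\frac{\theta^m}{3\cdot2^m}\Bigl(\sum_i\theta^{m_i}\Bigr)^2
\ge\frac{n^2}{3}\left(\frac\theta2\right)^m\theta^{\,2(m_1+\dots+m_n)/n}.
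$$
The terms with $i=k$ contribute at most $n$. By Jensen's inequality and (\ref{mean}),
\begin{equation}\label{twins}
\mathbf E\sum_{i\ne k\text{ twins}}\theta^{m+m_i+m_k}\ge\frac{n^2}{3}\left(\frac{\theta^2}{2}\right)^\lambda-n.
\end{equation}

{\it Step 2: a colored graph for each word.} Let $i\ne k$ be twins at $v$, with $v_i=v_k=s$. Obtain $u$ from $v$ by setting $u_i=s+1$ and $u_k=s+2$. Put the arc $(i,k)$ into a directed graph $\Gamma(u)$ on $\{1,\dots,n\}$. The map $(v,i,k)\mapsto(u,i,k)$ is injective. Every such arc has two properties.

(a) No $a\in A$ satisfies both $Z(a,u)\subseteq\{i,k\}$ and $\{a_i,a_k\}=\{s+1,s+2\}$. Indeed, such a word would belong to $N(v)$ and have $a_i\ne a_k$.

(b) $|N_i(u)|+|N_k(u)|\le|N(v)|+|N_i(v)|+|N_k(v)|$. Indeed, $N_i(u)$ and $N_k(u)$ are disjoint. A word $a$ of the first set has $Z(a,v)\subseteq\{k\}$, and a word of the second has $Z(a,v)\subseteq\{i\}$.

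Define the {\it color} of the arc $(i,k)$ of $\Gamma(u)$ to be the triple
$$
c=\bigl(s,\ (a_k)_{a\in N_i(u)},\ (a_i)_{a\in N_k(u)}\bigr).
$$
The last two components are sequences of symbols, listed in the order fixed on $A$. Let $\ell(c)$ be their total length. The first sequence avoids $s+2$ and the second avoids $s+1$. Therefore
$$
\sum_c\theta^{\ell(c)}\le3\Bigl(\sum_{r\ge0}(2\theta)^r\Bigr)^2=\frac3{(1-2\theta)^2}.
$$
Let $E_c$ be the mean number of arcs of color $c$ in $\Gamma(u)$ for a uniformly random $u$. By injectivity and (b), the sum $\sum_c\theta^{\ell(c)}E_c$ is at least the left side of (\ref{twins}). Hence some color has $E_c\ge\delta n^2$. Fix this color, with first component $s$, and delete the arcs of all other colors from all the graphs.

{\it Step 3: four-cycles give missed functions.} Suppose that $i\ne j$, $k\ne l$, and $\Gamma(u)$ contains the arcs $(i,k)$, $(i,l)$, $(j,k)$, $(j,l)$. Then $u_i=u_j=s+1$ and $u_k=u_l=s+2$, so the four indices are distinct. We show that $A$ misses $G_u^{ijkl}$.

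Assume that $a\in A$ detects it. By Claim 1, $a_i\ne a_j$, $a_k\ne a_l$, and $Z=Z(a,u)\subseteq\{i,j,k,l\}$. Thus $Z$ contains at most one of $i,j$ and at most one of $k,l$. Up to exchanging indices within these pairs, there are four cases.
\begin{itemize}
\item $Z=\{i,k\}$. Then $a_i=s+1$ and $a_k=s+2$, contrary to (a).
\item $Z=\varnothing$. Then $\{a_i,a_j\}=\{s,s+2\}$ and $\{a_k,a_l\}=\{s,s+1\}$. We may assume that $a_i=s+2$ and $a_k=s+1$, again contrary to (a).
\item $Z=\{i\}$. Then $a\in N_i(u)$. The arcs $(i,k)$ and $(i,l)$ have the same color, so $a_k=a_l$, a contradiction.
\item $Z=\{k\}$. Then $a\in N_k(u)$. The arcs $(i,k)$ and $(j,k)$ have the same color, so $a_i=a_j$, a contradiction.
\end{itemize}

{\it Step 4: counting four-cycles.} Let $d_k$ be the in-degree of $k$ in $\Gamma(u)$, and let $p_{ij}$ be the number of common out-neighbors of $i$ and $j$. Since $E_c\ge\delta n^2\ge2n$, the Cauchy--Schwarz inequality gives
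$$
D:=\mathbf E\sum_{i\ne j}p_{ij}=\mathbf E\sum_kd_k(d_k-1)\ge\frac{E_c^2}{n}-E_c\ge\frac{\delta^2n^3}{2}\ge2n^2.
$$
By the same inequality, the mean number of ordered tuples $(i,j,k,l)$ as in Step 3 is
$$
\mathbf E\sum_{i\ne j}p_{ij}(p_{ij}-1)\ge\frac{D^2}{n^2}-D\ge\frac{D^2}{2n^2}\ge\frac{\delta^4n^4}{8}.
$$
There are fewer than $n^4$ tuples of distinct indices.\hfill$\Box$

{\bf Corollary.} {\it Fix $0<\gamma<1/6$. For all sufficiently large $n$, every set of at most $\gamma\cdot1.5^n\log n$ queries misses a random function $G$ with probability at least $2/n^2$.}

{\bf Proof.} As $\theta\to1/2$, we have $\log(2/\theta^2)\to3$. Fix $\theta<1/2$ such that $\gamma\log(2/\theta^2)<1/2$, and take $\lambda=\gamma\log n$. Then $\delta\sqrt n\to\infty$, and Lemma 1 applies.\hfill$\Box$

For the upper bounds we must count the functions that few queries detect. Define the {\it weight} of a Boolean function $g$ of $n$ variables by
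$$
w(g)=2^{-n}\,|\{a\in\Sigma^n: g[a]=1\}|.
$$
A uniformly random query detects $g$ with probability $w(g)(2/3)^n$.

{\bf Lemma 2.} {\it Every nonzero function $g$ has $w(g)\ge1$ and is a sum modulo $2$ of at most $w(g)^2$ conjunctions $K_u$. For integers $n,W\ge1$, at most $3^{nW}(3n)^{7W^3}$ nonzero functions of $n$ variables have weight at most $W$.}

{\bf Proof.} We prove the first sentence by induction on $n$, the case $n=0$ being clear. Let $g_0,g_1$ be the subfunctions of $g$ for $x_n=0,1$, and let $g_*=g_0\oplus g_1$. Let $\alpha\le\beta\le\gamma$ be the weights of these three functions of $n-1$ variables. Then $w(g)=(\alpha+\beta+\gamma)/2$. At least two of the three functions are nonzero, so $w(g)\ge1$. The identities
$$
g=\overline x_ng_0\oplus x_ng_1=g_0\oplus x_ng_*=g_1\oplus\overline x_ng_*
$$
express $g$ through any two of them. Choosing the two lightest, we need at most $\alpha^2+\beta^2\le(\beta+\alpha/2)^2\le w(g)^2$ conjunctions.

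Now let $w(g)\le W$, and take a shortest representation of $g$ as a sum of conjunctions. It has $r\le W^2$ terms. Join two terms $K_u,K_v$ if the Hamming distance between $u$ and $v$ is less than $4W$. Let $p$ be the number of connected components of this graph.

By minimality, the sum of the terms in each component is nonzero, so at least $2^n$ queries detect it. By Claim 1, at most $2^{n-4W}$ queries detect two given terms from different components simultaneously. Hence the number of queries detecting exactly one of the $p$ sums is at least
$$
p\,2^n-r(r-1)2^{n-4W}>(p-1)2^n.
$$
All these queries detect $g$. Therefore $p\le W$.

List the terms so that each one either is the first of its component or is joined to an earlier term. There are $3^n$ choices for a term of the first kind and at most $W^2(3n)^{4W}$ for a term of the second kind. Taking into account the choice of $r$ and of the kind of each term, we get at most
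$$
W^2\cdot3^{nW}\bigl(2W^2(3n)^{4W}\bigr)^{W^2}\le3^{nW}(3n)^{7W^3}
$$
functions.\hfill$\Box$

Only the upper bound in Theorem 4 relies on an outside result. An {\it essentiality square} of a function for two of its variables is a subcube on which just these two variables are free and both are essential. Let $g$ be a function of $k$ variables, all essential. For $k\ge2$, call $S\subseteq\{0,1\}^k$ {\it complete for $g$} if it contains an essentiality square for every pair of variables. For $k\le1$, only the whole cube is called complete. The following is Voronenko's theorem on essentiality squares \cite{V02}; see \cite{CH} for its extension to other bases.

{\bf Statement.} {\it Let $g$ be read-once in $B_2$ with all its variables essential. Then $g$ has an essentiality square for every pair of variables. If $S$ is complete for $g$, no other function of the same variables that is read-once in $B_2$ agrees with $g$ on $S$.}

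In particular, $g$ has a complete set of at most $2k^2+1$ points.

{\bf Claim 2.} {\it Let $g^+(x_1,\dots,x_k,z)$ be read-once in $B_2$, and let $g$ be obtained from it by fixing $z$. Suppose that each of the two functions has all its variables essential. If $S$ is complete for $g$, then $S\times\{0,1\}$ is complete for $g^+$.}

{\bf Proof.} We may assume $k\ge2$. Only the pairs $(x_i,z)$ need a square. Consider the binary gate that $z$ enters in a read-once formula for $g^+$. It gives a representation
$$
g^+=\Phi\bigl(\varphi(h(X),z),Y\bigr),
$$
where $X\ne\varnothing$ and $Y$ partition $\{x_1,\dots,x_k\}$, and both arguments of $\varphi$ are essential.

Let $x_i\in X$. The set $S$ contains an edge in the direction $x_i$ along which $g$ changes. On this edge $h$ is a literal of $x_i$, and $\Phi$ is a literal of its first argument. So the product of this edge with $\{0,1\}$ is the required square.

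Let $x_i\in Y$. Take any $x_j\in X$ and an essentiality square of $g$ for $x_i,x_j$ contained in $S$. On it, $h$ is a literal of $x_j$, and $\Phi$ depends essentially on both its first argument and $x_i$. Fix $x_j$ so that $\varphi(h,z)$ becomes a literal of $z$. This gives a square for $x_i,z$ inside $S\times\{0,1\}$.\hfill$\Box$

{\bf Proof of Theorem 1.} Fix $0<\gamma<1/6$ and let $n$ be large. View a conditional test as a binary decision tree, and let $A$ be the set of queries on the branch where all answers are $0$. The set $A$ can miss at most one function of the class being tested.

Suppose that a test for $Diag$ has length at most $\gamma\cdot1.5^n\log n$. By the Corollary, $A$ misses some $G_u^{ijkl}$. It also misses the constant $0$, a contradiction.

Suppose that a test for $Ess$ has length at most $(\gamma/2)\,1.5^n\log n$, and apply the Corollary to $A\cup\tau A$. Claim 1 gives $G_{\tau u}^{ijkl}[a]=G_u^{ijkl}[\tau a]$. Hence, with probability at least $2/n^2$, the set $A$ misses both $G_u^{ijkl}$ and $G_{\tau u}^{ijkl}$, and therefore misses
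$$
H=G_u^{ijkl}\oplus G_{\tau u}^{ijkl}.
$$
Except with probability at most $2(2/3)^{n-4}$, the word $u$ contains both $0$ and $*$ outside the positions $i,j,k,l$. In that case Example 3, applied to the other $n-4$ variables, shows that $H$ is read-once in $B_2$ with all $n$ variables essential. It also shows that, for fixed $i,j,k,l$, at most $2\cdot3^4$ such words $u$ give the same $H$. Since
$$
2/n^2>2(2/3)^{n-4}+2\cdot3^{4-n}
$$
for large $n$, the set $A$ misses at least two functions of the class. This is a contradiction.\hfill$\Box$

{\bf Proof of Theorem 2.} An unconditional test must detect $f\oplus f'$ for all distinct $f,f'$ in the class. By Example 2, a test for $Diag$ in $B_0$ detects every $G_u^{ijkl}$. The first bound now follows from the Corollary.

At least $3^n-2^{n+1}$ words $u$ contain both $0$ and $*$. For each of them, in the notation of Example 3, the functions $K^1(K^0\vee K^*)$ and $K^1K^0K^*$ are distinct, are read-once in $B_0$, and have all variables essential. Their sum is $K_u\oplus K_{\tau u}$. By Claim 1, one query detects this sum for at most $2^{n+1}$ words $u$. Dividing gives the second bound.\hfill$\Box$

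{\bf Proof of Theorem 3.} We use a union bound arranged by weight, as in Karger's analysis of cut sampling \cite{KAR}. Choose $\lceil4n\cdot1.5^n\rceil$ queries independently and uniformly. Let $g\ne0$ and $W=\lceil w(g)\rceil$. Since $w(g)\ge1$, the function $g$ is missed with probability at most $e^{-4nw(g)}\le e^{-2nW}$.

For large $n$ and each $W\le n^{1/3}$, Lemma 2 bounds the number of such functions by $4^{nW}$. Among functions with $W>n^{1/3}$, we need only consider sums of two members of the given set, and there are at most $4^{n^{4/3}}$ of these. So the probability that some two members are not separated is at most
$$
\sum_{W\ge1}(4/e^2)^{nW}+(4/e^2)^{n^{4/3}}=o(1).
$$
In a fixed finite basis, a read-once function has a formula of $O(n)$ symbols. Hence there are $2^{O(n\log n)}$ such functions, and the second assertion follows.\hfill$\Box$

{\bf Proof of Theorem 4.}

Lower bound. Let a randomized test have length $\lambda\cdot1.5^n$ and error probability at most $\varepsilon$. Fix its random choices, and let $A$ be the set of queries it asks for the constant $0$. If it identifies this constant correctly, which happens with probability at least $1-\varepsilon$, then it errs on every $G_u^{ijkl}$ missed by $A$. By averaging, some set $A$ of size at most $\lambda\cdot1.5^n$ misses a random function $G$ with probability
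$$
p\le\frac{\varepsilon}{1-\varepsilon}\le\frac{3\varepsilon}2\le\frac12.
$$
One query detects a random $G$ with probability at most $(2/3)^{n-4}$, so $\lambda\ge8/81$.

Apply Lemma 1 with $\theta=1/4$, for which $\delta=32^{-\lambda}/36-1/n$. Either $\delta<2/\sqrt n$ or $\delta^4\le8p\le12\varepsilon$. Since $\varepsilon\ge n^{-2}$, in both cases $\delta\le2\varepsilon^{1/4}$, and hence $32^{-\lambda}\le108\,\varepsilon^{1/4}$. Thus $\log(1/\varepsilon)\le20(\lambda+2)$. Together with $\lambda\ge8/81$, this gives $\lambda=\Omega(\log(1/\varepsilon))$.

Upper bound. We add variables one at a time, as in \cite{V09}, and verify hypotheses with checking tests, as in \cite{CV}. Let $f$ be the unknown function. At stage $k$ we know a set $X$ of $k$ variables, an assignment $\rho$ to the other variables, and the subfunction $g=f(\cdot,\rho)$, which depends essentially on all of $X$. One point query starts stage $0$. At stage $n$ we output $g$.

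At a stage $k<n$, choose a complete set $S$ for $g$ with $|S|\le2k^2+1$. Regard $g$ also as a function of all $n$ variables. If $f\ne g$, then by the Statement there is $\alpha\in S$ for which $f(\alpha,\cdot)\oplus g(\alpha)$ is a nonzero function of $n-k$ variables. For each $\alpha\in S$ ask
$$
r_k=\left\lceil1.5^{n-k}\ln(2^{k+1}/\varepsilon)\right\rceil
$$
queries $(\alpha,b)$ with independent uniform $b\in\Sigma^{n-k}$. If all answers agree with those for $g$, output $g$. By Lemma 2, a wrong output at this stage has probability at most $\varepsilon/2^{k+1}$.

Otherwise we have a subcube on which $f\oplus g$ has an odd number of ones. Passing repeatedly to a half with odd parity, we find in at most $n$ queries a point $(\alpha,\rho')$ with $\alpha\in S$ and $f(\alpha,\rho')\ne g(\alpha)$. Walk from $\rho$ to $\rho'$, changing one variable at a time, and query all points of $S$ at each assignment. Stop when the values first differ from those of $g$, and let $z$ be the variable just changed.

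By the Statement, the subfunction at the preceding assignment still equals $g$. Freeing $z$ there gives a subfunction $g^+$ with $k+1$ variables, all essential. Its values on $S\times\{0,1\}$ are known, and by Claim 2 and the Statement they determine it. This starts stage $k+1$.

The total error probability is at most $\sum_k\varepsilon/2^{k+1}\le\varepsilon$. The number of queries is at most
$$
1+\sum_{k=0}^{n-1}\bigl((2k^2+1)(r_k+n)+n\bigr)=O\bigl(1.5^n\log(1/\varepsilon)\bigr),
$$
because the series $\sum_k k^3(2/3)^k$ converges.\hfill$\Box$

{\bf Limits of the method.}

The functions $G_u^{ijkl}$ are not read-once in $B_0$. They are sums of two such functions, which is enough only when the queries are fixed in advance. We therefore do not improve the lower bound on $L_\oplus[Diag,B_0](n)$, and this problem from \cite{V09} stays open. Theorems 1 and 2 show that a test of length $O(1.5^n)$ for it, if one exists, must be adaptive and cannot extend to $B_2$.

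Each $G_u^{ijkl}$ has weight $9/4$. For any fixed $c$, a random set of $O(1.5^n\log n)$ queries thus misses at most an $n^{-c}$ fraction of these functions on average. To prove a larger lower bound with the same functions, one would have to find missed functions that are rarer than any inverse polynomial.

The table collects the bounds on test length. The entry $O(n^2)$ and the lower bound for $L_\oplus[Diag,B_0]$ are from \cite{V09}.

\bigskip

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & $B_0$ & $B_2$ \\\hline
$L_\oplus[Diag]$ & $\Omega(1.5^n)$, \ $O(n\cdot1.5^n)$ & $\Omega(1.5^n\log n)$, \ $O(n\cdot1.5^n)$ \\\hline
$L_\oplus[Ess]$ & $O(n^2)$ & $\Omega(1.5^n\log n)$, \ $O(n\cdot1.5^n)$ \\\hline
$U_\oplus[Diag]$ & $\Omega(1.5^n\log n)$, \ $O(n\cdot1.5^n)$ & $\Omega(1.5^n\log n)$, \ $O(n\cdot1.5^n)$ \\\hline
$U_\oplus[Ess]$ & $\Omega(1.5^n)$, \ $O(n\cdot1.5^n)$ & $\Omega(1.5^n\log n)$, \ $O(n\cdot1.5^n)$ \\\hline
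$L^{1/n}_\oplus[Diag]$ & $O(1.5^n\log n)$ & $\Theta(1.5^n\log n)$ \\\hline
\end{tabular}
\end{center}

\bigskip

We leave three questions open.

\begin{enumerate}
\item Is $L_\oplus[Diag,B_0](n)/1.5^n$ bounded?
\item Where between $\log n$ and $n$ do $L_\oplus[Diag,B_2](n)/1.5^n$ and $U_\oplus[Diag,B_0](n)/1.5^n$ lie?
\item Can $O(1.5^n)$ queries detect all products of a single factor $x_i\oplus x_j$ with a conjunction of literals of other variables?
\end{enumerate}

\end{document}
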